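\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{Exact Bayesian Ensembles of Binary-Event Forecasts:\\
Which Weights Work with Every Link Function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability forecasts are often combined by transforming them with a link function, taking a weighted sum, and transforming back. Lichtendahl, Grushka-Cockayne, Jose, and Winkler obtain this rule as an approximation to a Bayesian ensemble built on normal information states. When is the rule itself exactly Bayesian? For nonzero weights $\beta_1,\ldots,\beta_k$, we prove that it is exactly Bayesian with every link function if and only if each of the numbers $|2-\sum_i\beta_i|,|\beta_1|,\ldots,|\beta_k|$ is less than the sum of the others, or there are two experts with unit weights. These are precisely the weights that normal information states can generate. The supporting models have calibrated experts whose reports have a positive joint density. We also characterize the exchangeable generalized additive rules that are Bayesian, under a mild tail condition on the transformation. Such a rule must let the crowd outvote any one expert, and it must extremize some unanimous reports arbitrarily near zero and one. It follows that the two ensembles fitted by Lichtendahl et al., and several extremizing methods introduced as heuristics, are exact Bayesian ensembles.
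\end{abstract}

\section{Introduction}

A lender who holds three estimates of a borrower's chance of default needs one number to act on. So does a physician with several risk scores, or an analyst who polls a panel. The usual response is to choose a parametric combination rule and fit it to past outcomes. It is then fair to ask whether the fitted rule could be anyone's posterior probability. If it could not, then whenever the experts are calibrated, some other rule scores better.

Dawid et al.\ (1995) formalize this question. They ask which combination formulas cohere with a joint distribution in which each expert is calibrated, and they examine the linear, harmonic, and logarithmic pools. Gneiting and Ranjan (2013) extend the notion to general outcomes. Several negative answers are known. A nontrivial weighted average of distinct calibrated forecasts is never calibrated (Ranjan and Gneiting 2010), and rules that stay strictly between the smallest and largest reports fail when information sets are finite (Satop\"a\"a 2017). Positive answers have come from particular models. Conditionally normal log-odds lead to logit rules (French 1981, Lindley 1982, Kahn 2004), and normal partial information leads to probit rules (Satop\"a\"a et al.\ 2016).

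The closest work to ours is Lichtendahl et al.\ (2017), later published as Lichtendahl et al.\ (2022). We refer throughout to the first version. Its Proposition~4 derives a Bayesian ensemble for an arbitrary link function from jointly normal information states. In that ensemble the reports are transformed by the inverse of a convolution, which is intractable for the exponential-power links the authors recommend. They therefore replace the convolution by a rescaled copy of the link and fit the resulting generalized linear model as an approximation. Their argument does not show that the fitted rule is Bayesian, and it gives no necessary condition for a rule to be so.

In this paper, we remove the approximation and supply the converse. First, every vector of nonzero weights in their Proposition~4 can be used with every link function, with no convolution, and the result is exactly Bayesian. Normality of the information states is the only assumption given up. Second, no other nonzero weights have this property, and a polygon inequality tells which weights do. Third, for exchangeable experts we go beyond a common link function and determine which generalized additive rules are Bayesian. This last result identifies where extremizing is unavoidable. We know of no earlier characterization of either class.

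Section~2 treats generalized linear ensembles and contains the main result. Section~3 treats exchangeable generalized additive ensembles. In Section~4, we apply the results to two published fits. All proofs are in the Appendix.

\section{Generalized Linear Ensembles}

We begin by saying what it means for a given formula to be Bayesian.

\subsection{Exact Bayesian Ensembles}

A decision maker hears reports $\bp=(p_1,\ldots,p_k)$ from $k\ge2$ experts about a binary event $y$. An \emph{aggregator} is a continuous function $\varphi:(0,1)^k\to(0,1)$.

\begin{definition}[Exact Bayesian Ensemble]
A model for $\varphi$ is a joint distribution of $(\bp,y)$ in which $\bp$ has a positive density on $(0,1)^k$ and, almost surely,
\[
P(y=1\mid p_i)=p_i\quad(i=1,\ldots,k),\qquad P(y=1\mid\bp)=\varphi(\bp).
\]
The model's base rate is $P(y=1)$. An aggregator that has a model is an exact Bayesian ensemble.
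\end{definition}

This is the coherence notion of Dawid et al.\ (1995) with the added requirement of a positive density. The requirement puts the entire formula to the test. Without it, a formula could be certified by a few report profiles and be arbitrary elsewhere. Finding a model amounts to finding a positive probability density for $\bp$ under which
\begin{equation}\label{eq:balance}
E[\varphi(\bp)\mid p_i]=p_i\qquad(i=1,\ldots,k),
\end{equation}
since $y$ can then be drawn with probability $\varphi(\bp)$.

\subsection{The Polygon Condition}

We use \emph{link} as shorthand for an inverse link function $F$, which we take to be a cumulative distribution function (cdf) with a continuous, positive density on $\R$. It need not be symmetric or have any moments.

Lichtendahl et al.\ (2017) assume information states $\bx\sim N(\boldsymbol\mu,\bSigma)$, the regression $P(y=1\mid\bx)=F(\alpha_0+\balpha'\bx)$, and reports $p_i=P(y=1\mid x_i)$. Their Proposition~4 gives the generalized probit ensemble
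\begin{equation}\label{eq:source}
\hat p=F\Big(\sum_{i=0}^k\beta_iF_i^{-1}(p_i)\Big),\qquad
\beta_i=\frac{\alpha_i\sigma_{ii}}{(\bSigma\balpha)_i}\ \ (i\ge1),\qquad
\beta_0=1-\sum_{i=1}^k\beta_i .
\end{equation}
Here $p_0$ is the base rate. The cdf $F_i$ is $F$ convolved with $N(0,v_i)$, where $v_0=\mathrm{Var}[\balpha'\bx]$ and $v_i=\mathrm{Var}[\balpha'\bx\mid x_i]$.

We study the rule with no convolutions, the \emph{generalized linear ensemble}
\begin{equation}\label{eq:glm}
\varphi(\bp)=F\Big(\beta_0F^{-1}(p_0)+\sum_{i=1}^k\beta_iF^{-1}(p_i)\Big),\qquad
\beta_0=1-\sum_{i=1}^k\beta_i .
\end{equation}
In \eqref{eq:glm}, $p_0\in(0,1)$ is a parameter, which we call the anchor. If $\beta_0\ne0$, every intercept arises from some anchor. The weights $\beta_1,\ldots,\beta_k$ are nonzero and may have either sign.

\begin{proposition}[Exact Generalized Linear Ensembles]\label{prop:main}
Let $\beta_1,\ldots,\beta_k$ be nonzero real numbers. Put $s_0=|2-\sum_{i=1}^k\beta_i|$ and $s_i=|\beta_i|$ for $i\ge1$. The following statements are equivalent.
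\begin{itemize}
\item[(a)] Either $k=2$ and $\beta_1=\beta_2=1$, or
\begin{equation}\label{eq:polygon}
2\max_{0\le i\le k}s_i<\sum_{i=0}^k s_i .
\end{equation}
\item[(b)] The weights are those in \eqref{eq:source} for some $\balpha$ and some positive definite $\bSigma$.
\item[(c)] For every link $F$ and every anchor $p_0$, the aggregator \eqref{eq:glm} is an exact Bayesian ensemble.
\item[(d)] For the logistic link and some anchor $p_0$, the aggregator \eqref{eq:glm} is an exact Bayesian ensemble.
\end{itemize}
In (c), the model can be chosen with a base rate as close to $p_0$ as desired.
\end{proposition}

Inequality \eqref{eq:polygon} says that $s_0,\ldots,s_k$ are the side lengths of a polygon that does not collapse onto a line. For positive weights it has a simple form. The weights must sum to more than one, and for each expert, either her weight is below one or the other weights sum to more than one.

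The implication from (b) to (c) makes the approximation unnecessary. With $x_i=F^{-1}(p_i)$ as the information states, a model for \eqref{eq:glm} has a linear regression with link $F$ and reports $p_i=P(y=1\mid x_i)$, just as above. The implication from (d) to (b) shows that the logistic link is the most restrictive of all. With that link, no information structure with a positive density yields weights beyond those of the normal case.

The first example shows why the shape of the link does not matter. The second shows that the logistic link in (d) cannot be replaced by the normal link.

\begin{example}[Six Profiles]\label{ex:six}
Let $k=2$, $\beta_1=\beta_2=2/3$, and $p_0=1/2$, and let $F$ be symmetric about zero. Fix $v>0$. Give mass one to each of the state profiles $\pm(v,-v)$, and mass
\[
\frac{F(v)-1/2}{F(2v)-F(v)}
\]
to each of $\pm(v,2v)$ and $\pm(2v,v)$. Then normalize. An expert in state $2v$ agrees with the aggregate. An expert in state $v$ faces an aggregate of $1/2$ or $F(2v)$, and these average to $F(v)$. Negative states are symmetric, so \eqref{eq:balance} holds. The proof of Proposition~\ref{prop:main} finds such cancellations for general weights and links and then converts them into a positive density.\qed
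\end{example}

\begin{example}[A Probit Ensemble Outside the Polygon]\label{ex:probit}
Take $F=\Phi$, $\balpha=(0.9,0.2)'$, $\sigma_{11}=32$, $\sigma_{12}=16$, and $\sigma_{22}=18$ in \eqref{eq:source}. Then $(\beta_1,\beta_2)=(0.9,0.2)$, $v_1=0.4$, and $v_2=14.4$. Because $F_i^{-1}=\sqrt{1+v_i}\,\Phi^{-1}$, this exact ensemble has the form \eqref{eq:glm} with weights $0.9\sqrt{1.4}\approx1.06$ and $0.2\sqrt{15.4}\approx0.78$. These weights violate \eqref{eq:polygon}.\qed
\end{example}

\subsection{Base Rates and Information States}

A decision maker may want the model to reproduce his base rate exactly, or to have nearly normal information states. Say that $F$ has \emph{light tails} if, for every $\lambda>1$,
\[
\frac{1-F(\lambda t)}{1-F(t)}\to0\quad\text{and}\quad\frac{F(-\lambda t)}{F(-t)}\to0\qquad\text{as }t\to\infty .
\]
The logistic link has light tails. So does every exponential-power link, with density proportional to $\exp(-|t|^\eta/\eta)$ for some $\eta>0$.

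\begin{proposition}[Choice of Model]\label{prop:choice}
Suppose the weights satisfy \eqref{eq:polygon}, $\beta_0\neq0$, and $\beta_i\ne-\beta_0$ for $i=1,\ldots,k$. Fix a link and an anchor.
\begin{itemize}
\item[(i)] If the link has light tails, then every number in $(0,1)$, including $p_0$, is the base rate of a model for \eqref{eq:glm}.
\item[(ii)] Let $(\balpha,\bSigma)$ generate the weights as in Proposition~\ref{prop:main}(b). For $\bx\sim N(\boldsymbol\mu,\bSigma)$, put $\xi_i=\alpha_i(x_i-\mu_i)/\beta_i$. There are models for \eqref{eq:glm}, indexed by $t>0$, such that the total variation distance between the laws of $(F^{-1}(p_i)-F^{-1}(p_0))_{i=1}^k$ and $(t\xi_i)_{i=1}^k$ tends to zero as $t\to0$.
\end{itemize}
\end{proposition}

The two added hypotheses exclude only $k+1$ hyperplanes of weights. Part (ii) says that when signals are weak, a small change to the normal distribution of states makes \eqref{eq:glm} exact.

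\section{Exchangeable Generalized Additive Ensembles}

We now let the inner and outer transformations be unrelated, as they are in \eqref{eq:source}. With exchangeable experts, the aggregator is
\begin{equation}\label{eq:gam}
\varphi(\bp)=K\Big(\frac1k\sum_{i=1}^k g(p_i)\Big),
\end{equation}
where $g:(0,1)\to\R$ and $K:g((0,1))\to(0,1)$ are continuous and strictly increasing. For a symmetric aggregator, write $\varphi(p;q)$ for its value when one expert reports $p$ and all the others report $q$.

For necessity we use a \emph{tail condition} on $g$: the function $1/(1-g^{-1})$ is convex near the upper end of the range of $g$, and $1/g^{-1}$ is convex near the lower end. The condition holds for $g(p)=p$. It holds when $g^{-1}$ is the cdf of a log-concave density, because both $g^{-1}$ and $1-g^{-1}$ are then log-concave. This covers the convolutions in \eqref{eq:source} whenever $F$ has a log-concave density. It also holds when $g^{-1}$ is any exponential-power cdf $F$ with density $f$. In that case $(1/(1-F))''$ has the sign of $2f^2+f'(1-F)$, which is asymptotic to $f^2$ in the upper tail.

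\begin{proposition}[Exchangeable Ensembles]\label{prop:gam}
Let $\varphi$ be a symmetric aggregator that is strictly increasing in each report. It is an exact Bayesian ensemble if the following two conditions hold.
\begin{itemize}
\item[(i)] For almost every $p$, there are $q$ and $q'$ with $\varphi(p;q)<p<\varphi(p;q')$.
\item[(ii)] There are reports $p$ arbitrarily near one with $\varphi(p;p)>p$, and reports $p$ arbitrarily near zero with $\varphi(p;p)<p$.
\end{itemize}
If $\varphi$ has the form \eqref{eq:gam} and $g$ satisfies the tail condition, then (i) and (ii) are also necessary.
\end{proposition}

Condition (i) says that the crowd can outvote an expert in either direction. Condition (ii) is about extremizing in the sense of Lichtendahl et al.\ (2017), that is, moving the average report farther from the base rate. Whatever the base rate, the ensemble must extremize some unanimous reports arbitrarily near each end of the scale.

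Away from the ends, extremizing is never forced. Given \eqref{eq:gam} and a compact interval $I\subset(0,1)$, we can alter $g$ outside $I$ and $K$ outside $g(I)$ so that $g(p)=\log(p/(1-p))$ near zero and one and $K(t)=1/(1+e^{-2t})$ for large $|t|$. Conditions (i) and (ii) then hold. Thus any rule \eqref{eq:gam}, however much it anti-extremizes, agrees on $I^k$ with an exact Bayesian ensemble.

The necessity argument allows unequal weights. Combined with Proposition~\ref{prop:main}, it settles a common case one link at a time.

\begin{corollary}[Weights Between Zero and One]\label{cor:unit}
Let $F^{-1}$ satisfy the tail condition, let $c\in\R$, and let $0<\beta_i<1$ for $i=1,\ldots,k$. Then $F(c+\sum_{i=1}^k\beta_iF^{-1}(p_i))$ is an exact Bayesian ensemble if and only if $\sum_{i=1}^k\beta_i>1$.
\end{corollary}

\subsection{Comparison with Existing Aggregators}

Several methods apply an s-shaped function $K$ to the average report. For these, $g(p)=p$, and condition (i) becomes
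\[
K(p/k)<p<K((p+k-1)/k)\quad\text{for almost every }p .
\]
Both (i) and (ii) hold if $K$ lies below the diagonal on $(0,1/2)$ and above it on $(1/2,1)$. This is true of the Karmarkar transformation $K(t)=t^a/(t^a+(1-t)^a)$ with $a>1$, used by Baron et al.\ (2014). It is also true of the beta transformation of Ranjan and Gneiting (2010) with equal shape parameters greater than one. Lichtendahl et al.\ (2017) regard these methods as heuristics without a Bayesian derivation. With equal weights and these parameters, both are exact Bayesian ensembles for every $k\ge2$.

The logit aggregator of Satop\"a\"a et al.\ (2014) multiplies the average log-odds by $a>0$. By Proposition~\ref{prop:gam}, it is exact if and only if $a>1$. Sufficiency in this case is already known from the normal log-odds model (Kahn 2004).

\section{Two Fitted Ensembles}

Lichtendahl et al.\ (2017, Table~2) fit generalized linear ensembles with exponential-power links to three machine-learning forecasts. One study concerns Fannie Mae loans, and the other concerns used cars bought by Carvana. Table~\ref{tab:fits} lists their estimates and the two sides of \eqref{eq:polygon}.

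\begin{table}[h]
\centering
\begin{tabular}{lrr}
\hline
 & Fannie Mae & Carvana\\
\hline
Power parameter $\eta$ & 40 & 9\\
Intercept & 0.0496 & 0.0653\\
$\beta_1$ (regularized logistic regression) & 0.3710 & $-0.0281$\\
$\beta_2$ (random forest) & 0.0810 & 0.3864\\
$\beta_3$ (boosted trees) & 0.6070 & 0.7176\\
Observed base rate & 0.0849 & 0.1230\\
\hline
$\beta_0$ & $-0.0590$ & $-0.0759$\\
$2\max_i s_i$ & 1.8820 & 1.8482\\
$\sum_i s_i$ & 2.0000 & 2.0562\\
\hline
\end{tabular}
\caption{The Polygon Condition in Two Published Fits.}\label{tab:fits}
\end{table}

Both fits meet the hypotheses of Proposition~\ref{prop:choice}(i). Each is therefore an exact Bayesian ensemble under a model with exactly the observed base rate. The negative weight in the second fit is no obstacle.

\section{Summary and Conclusions}

A generalized linear ensemble is exactly Bayesian with every link precisely when its weights could have come from normal information states, and one inequality tests for such weights. A decision maker can thus choose the link for its fit and check the estimated weights afterward. For exchangeable generalized additive rules that satisfy the tail condition, exactness comes down to outvoting and to extremizing near the ends of the scale.

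These results establish that a supporting model exists. They do not show that a particular dataset was generated by that model. They also leave one classification open. For a fixed link other than the logistic, some weights outside the polygon can be exact, as Example~\ref{ex:probit} shows, and we have not determined all of them.

\section*{Appendix}

We first set up notation and prove three lemmas. We then prove Propositions~\ref{prop:main}--\ref{prop:gam} and Corollary~\ref{cor:unit}. A fourth lemma precedes the proof of Proposition~\ref{prop:gam}.

Fix an aggregator $\varphi$ and an open set $O\subseteq(0,1)$ of full Lebesgue measure. A \emph{site} is an element of $X=\{1,\ldots,k\}\times O$. For a finite nonnegative measure $M$ on $O^k$, with total mass $|M|$, the \emph{error} $\Err M$ is the signed measure on $X$ given by
\[
\Err M(\{i\}\times A)=\int 1\{p_i\in A\}\,(\varphi(\bp)-p_i)\,dM .
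\]
For a probability measure, $\Err M=0$ is the same as \eqref{eq:balance}. The total variation of $\Err M$ is at most $k|M|$. If $M$ has a density, so does $\Err M$, and we identify both with their densities.

A \emph{design} is a finitely supported nonnegative measure on $O^k$. A site $x$ is \emph{free} if there are designs $M^+$ and $M^-$ with $\Err M^\pm=\pm\delta_x$. Its \emph{cost} $c(x)$ is the infimum of $\max(|M^+|,|M^-|)$ over such pairs.

For symmetric $\varphi$ we also use a \emph{pooled} version of these definitions, in which $X=O$ and the $k$ experts' errors are added. If the pooled error of $M$ vanishes, averaging $M$ over permutations of the experts makes each expert's error vanish. This averaging preserves $\int\varphi\,dM$ and positivity of a density.

\subsection*{Lemma 1 and its Proof.}

\begin{lemma}[From Designs to Densities]\label{lem:smooth}
Suppose every site is free, in either version.
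\begin{itemize}
\item[(i)] The cost is locally bounded. Hence there is a continuous $w\ge1$ on $X$ with $w>c$.
\item[(ii)] For any such $w$, write $\|f\|=\int_X|f|w$. If $\|f\|<\infty$, there is a nonnegative density $m$ on $O^k$ with $\Err m=f$ and $|m|\le3\|f\|$.
\item[(iii)] The aggregator has a model. The base rates of its models form an interval whose closure contains $\int\varphi\,dM/|M|$ for every nonzero design $M$ with $\Err M=0$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} (i) Take a design with error $\sigma\delta_x$, where $\sigma=\pm1$. Move every coordinate that occupies site $x$ to a nearby site $x'$. As $x'\to x$, continuity of $\varphi$ shows that the new error is $\sigma+o(1)$ at $x'$ and $o(1)$ at each of the finitely many other occupied sites. Those sites are fixed and free, so their errors can be canceled with $o(1)$ added mass. After rescaling, we obtain $\limsup_{x'\to x}c(x')\le c(x)$. A partition of unity gives $w$.

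(ii) For a design $M$ and small $h>0$, let $M_h$ be its convolution with the uniform distribution on $[-h,h]^k$. Let $\kappa_h$ be the uniform density on $[-h,h]$. If we replace $\varphi(\bp)-p_i$ on each cube by its value at the center, $\Err M_h$ becomes $(\Err M)*\kappa_h$. Since $\varphi$ is continuous and $w$ is bounded near the occupied sites,
\begin{equation}\label{eq:blur}
\|\Err M_h-(\Err M)*\kappa_h\|\to0\qquad\text{as }h\to0 .
\end{equation}

Fix a compact interval $I\subset X$, a sign $\sigma$, and $\varepsilon>0$. For each interior point $x$ of $I$, choose a design $M^x$ with error $\sigma\delta_x$ and $|M^x|<w(x)$. For all small $h$, the interval $J=[x-h,x+h]$ lies in $I$ and satisfies
\[
|M^x|\le\min_Jw,\qquad \big\|\Err M^x_h-\sigma1_J/|J|\big\|\le\varepsilon .
\]
By the Vitali covering theorem, countably many disjoint intervals $J_n$ of this kind cover almost all of $I$. The density $m=\sum_n|J_n|M^{x_n}_{h_n}$ satisfies $|m|\le\|1_I\|$ and $\|\Err m-\sigma1_I\|\le\varepsilon|I|$.

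Now approximate a nonzero $f$ to within $\|f\|/4$ by a step function on finitely many disjoint compact intervals. The preceding paragraph gives $m_1\ge0$ with $|m_1|\le\frac54\|f\|$ and $\|f-\Err m_1\|\le\frac12\|f\|$. Repeat with the residual, as in the usual proof of the open mapping theorem. The sum $m=\sum_nm_n$ has mass at most $\frac52\|f\|$. Because $w\ge1$ and $\Err$ is bounded in total variation, $\Err m=f$.

(iii) Let $m_0(\bp)$ be the product of $1/w$ over the $k$ sites occupied by $\bp$. This density is positive on $O^k$, and $\|\Err m_0\|\le k$. Add a density with error $-\Err m_0$ and normalize. In the pooled version, also average over permutations. This gives the report distribution $Q$ of a model.

Mixtures of models are models, so the base rates form an interval. If $M$ is a nonzero design with $\Err M=0$, then $\|\Err M_h\|\to0$ by \eqref{eq:blur}. By (ii), this error can be canceled with $o(1)$ added mass. Add $hQ$, normalize, and symmetrize if needed. The base rates of these models tend to $\int\varphi\,dM/|M|$.\qed

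\subsection*{Lemma 2 and its Proof.}

\begin{lemma}[Symmetric Aggregators]\label{lem:sym}
Let $\varphi$ be symmetric and strictly increasing, and let it satisfy (i) and (ii) of Proposition~\ref{prop:gam}. Let $O$ be the set of $p$ at which the inequalities in (i) can be met. Then $O$ is open with full measure, and every site is free in the pooled version.
\end{lemma}

\noindent\emph{Proof.} The claims about $O$ follow from continuity and (i). Put
\[
H=\{p\in O:\varphi(p;p)>p\},\qquad L=\{p\in O:\varphi(p;p)<p\}.
\]
Because $O$ is dense, (ii) gives $\sup H=1$ and $\inf L=0$. A unanimous profile produces a positive error at any chosen point of $H$, or a negative error at any chosen point of $L$, and no other error.

Let $p\in H$. Choose $q\in L$ so small that $q<p$ and $\varphi(p;q)<p$. Suppose first that $\varphi(p;q)\ge q$. Then the profile $(p;q)$ has a negative error at $p$ and a nonnegative error at $q$, and the unanimous profile at $q$ cancels the latter. Suppose instead that $\varphi(p;q)<q$. The intermediate value theorem gives $r\in(q,p)$ with $\varphi(p;r)=r$. By symmetry and strict monotonicity, $\varphi(r;q)<r<\varphi(r;q')$ for any $q'>p$, so $r\in O$. The only error of the profile $(p;r)$ is $r-p<0$ at $p$. Thus all points of $H$ are free. The mirror argument applies to $L$.

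Finally, for any $p\in O$, choose $q\in L$ and $q'\in H$, both different from $p$, with $\varphi(p;q)<p<\varphi(p;q')$. Canceling the errors at $q$ and $q'$ shows that $p$ is free.\qed

\subsection*{Lemma 3 and its Proof.}

\begin{lemma}[Equal Convex Moments]\label{lem:moments}
Let $\beta_1,\ldots,\beta_k$ be nonzero. For $(u_1,\ldots,u_k)\in\R^k$, put $z_0=\sum_{i=1}^k\beta_iu_i$ and $z_i=2u_i-z_0$. Let $\nu$ be a nonzero measure on $\R^k$ with a density, and let $\psi$ be even and strictly convex with $\psi(0)=0$. If $\int\psi(z_i)\,d\nu$ has the same finite value for $i=0,\ldots,k$, then Proposition~\ref{prop:main}(a) holds.
\end{lemma}

\noindent\emph{Proof.} The linear forms $z_i$ satisfy
\begin{equation}\label{eq:relation}
\sum_{i=1}^k\beta_iz_i=\Big(2-\sum_{i=1}^k\beta_i\Big)z_0 .
\end{equation}
Suppose \eqref{eq:polygon} fails, so that $s_j\ge\sum_{i\ne j}s_i$ for some $j\in\{0,\ldots,k\}$. Then $z_j=\sum_{i\ne j}\lambda_i\epsilon_iz_i$ for some signs $\epsilon_i$, where $\lambda_i=s_i/s_j$ and $\sum_{i\ne j}\lambda_i\le1$. Convexity gives $\psi(z_j)\le\sum_{i\ne j}\lambda_i\psi(z_i)$.

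The common integral is positive. Integrating therefore forces $\sum_{i\ne j}\lambda_i=1$ and equality $\nu$-almost everywhere. By strict convexity, all $z_i$ with $s_i>0$ agree up to fixed signs $\nu$-almost everywhere. Since $\nu$ has a density, they agree up to sign as linear forms.

If $s_0>0$, then $z_1=\pm z_0$, so $u_1=z_0$ or $u_1=0$ identically. Both are impossible, the first because $\beta_2\ne0$. Hence $s_0=0$. The identity $z_1=z_2$ is also impossible, so $z_1=-z_2$. This says $z_0=u_1+u_2$, and so $k=2$ and $\beta_1=\beta_2=1$.\qed

\subsection*{Proof of Proposition~\ref{prop:main}.}

We prove (b)$\Rightarrow$(a), (a)$\Rightarrow$(b), (d)$\Rightarrow$(a), and (a)$\Rightarrow$(c). The implication (c)$\Rightarrow$(d) is immediate. Write $B=\sum_{i=1}^k\beta_i$ and $\bbeta=(\beta_1,\ldots,\beta_k)'$.

\paragraph{(b) implies (a).} Put $u_i=\alpha_i(x_i-\mu_i)/\beta_i=(\bSigma\balpha)_i(x_i-\mu_i)/\sigma_{ii}$. These variables have a joint density. Also $z_0=\balpha'(\bx-\boldsymbol\mu)$ and $u_i=E[z_0\mid x_i]$. Hence $E[u_iz_0]=E[u_i^2]$, which gives $E[z_i^2]=E[z_0^2]$. Apply Lemma~\ref{lem:moments} with $\psi(z)=z^2$.

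\paragraph{(a) implies (b).} For two unit weights, take $\balpha=(1,1)'$ and the identity matrix. Otherwise we use a classical fact about polygons. If each of $n\ge3$ positive numbers $\ell_1,\ldots,\ell_n$ is less than the sum of the others, then there are vectors with these lengths that sum to zero and span $n-1$ dimensions.

For $n=3$, this is a triangle. For $n>3$, let $S$ and $\ell$ be the sum and the maximum of $\ell_3,\ldots,\ell_n$. The hypotheses allow a choice of $d$ with
\[
\max(|\ell_1-\ell_2|,\,2\ell-S)<d<\min(\ell_1+\ell_2,\,S).
\]
Apply induction to $d,\ell_3,\ldots,\ell_n$. Then write the vector of length $d$ as a sum of two vectors of lengths $\ell_1$ and $\ell_2$ that have nonzero components in a new direction. This proves the fact.

By \eqref{eq:polygon}, at least three of the $s_i$ are positive. The fact gives unit vectors $\zeta_0,\ldots,\zeta_k$ that span $\R^k$ and satisfy $\sum_{i=1}^k\beta_i\zeta_i=(2-B)\zeta_0$. (If $s_0=0$, apply it to $s_1,\ldots,s_k$ and take $\zeta_0$ orthogonal to the other vectors.) Put $a_i=(\zeta_0+\zeta_i)/2$. Then
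\[
\sum_{i=1}^k\beta_ia_i=\zeta_0,\qquad a_i\cdot\zeta_0=|a_i|^2 .
\]
The first identity shows that $a_1,\ldots,a_k$ span $\R^k$, so their Gram matrix $\bSigma$ is positive definite. The two identities together give $(\bSigma\bbeta)_i=\sigma_{ii}$. Take $\balpha=\bbeta$.

\paragraph{Notation for the remaining parts.} Put $G(u)=F(F^{-1}(p_0)+u)$, and call $u_i=G^{-1}(p_i)$ the state of expert $i$. Then
\[
\varphi(\bp)=G(U),\qquad U=\sum_{i=1}^k\beta_iu_i .
\]
We describe profiles by their states and write $(i,u)$ for the site $(i,G(u))$. A profile of unit mass has error $G(U)-G(u_i)$ at $(i,u_i)$.

\paragraph{(d) implies (a).} Let $Q$ be the law of the states in a model, and define the finite measure
\[
d\nu=\sqrt{\frac{\varphi(1-\varphi)}{p_0(1-p_0)}}\;dQ .
\]
For the logistic link,
\[
e^{U/2}d\nu=\frac{\varphi}{p_0}\,dQ,\qquad e^{-U/2}d\nu=\frac{1-\varphi}{1-p_0}\,dQ,\qquad e^{u_i}=\frac{p_i(1-p_0)}{(1-p_i)p_0}.
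\]
Let $z_0=U$ and $z_i=2u_i-U$. All integrands below are nonnegative, so we may condition on $p_i$ and use \eqref{eq:balance}:
\begin{align*}
\int e^{z_i/2}d\nu&=\frac{E[e^{u_i}(1-\varphi)]}{1-p_0}=\frac{E[p_i]}{p_0}=\frac{E[\varphi]}{p_0}=\int e^{z_0/2}d\nu,\\
\int e^{-z_i/2}d\nu&=\frac{E[e^{-u_i}\varphi]}{p_0}=\frac{E[1-p_i]}{1-p_0}=\frac{E[1-\varphi]}{1-p_0}=\int e^{-z_0/2}d\nu .
\end{align*}
These integrals are finite. Apply Lemma~\ref{lem:moments} with $\psi(z)=\cosh(z/2)-1$.

\paragraph{(a) implies (c).} We show that every site is free, with $O=(0,1)$. Lemma~\ref{lem:smooth}(iii) then gives (c). It also gives the claim about base rates, because the profile $(0,\ldots,0)$ has no error and has aggregate $p_0$. There are three cases.

\medskip\noindent\textbf{Case 1: $\beta_i=B-1$ for all $i\ge1$.} Here $\beta_i=1/(k-1)$ and $B>1$. This case includes two unit weights. The aggregator is symmetric and strictly increasing. It satisfies Proposition~\ref{prop:gam}(i) at every $p$, and it satisfies (ii) because $B>1$. Lemma~\ref{lem:sym} applies.

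\medskip\noindent\textbf{Case 2: $B\ne1$, and $\beta_i\ne B-1$ for some $i\ge1$.} Put $\gamma_i=\beta_i/(B-1)$. Let $\Gamma_+$ be the sum of the positive $\gamma_i$, and let $\Gamma_-$ be the sum of the absolute values of the negative $\gamma_i$. Since $2-\sum_i\gamma_i=(B-2)/(B-1)$, inequality \eqref{eq:polygon} also holds with the $\gamma_i$ in place of the $\beta_i$. The sum of the side lengths is then
\[
\Gamma_++\Gamma_-+|2-\Gamma_++\Gamma_-|=2\max(\Gamma_+-1,\,1+\Gamma_-).
\]
The inequalities for side $0$ and for side $i$ give, respectively,
\begin{equation}\label{eq:gamma}
\Gamma_+>1,\qquad \gamma_i<\max(\Gamma_+-1,\,1+\Gamma_-).
\end{equation}

Call an error at a state $u\ne0$ \emph{outward} if it has the sign of $u$, and \emph{inward} if it has the opposite sign. Whenever $\sum_i\gamma_ie_i=1$ and $U\ne0$, the profile
\begin{equation}\label{eq:profile}
u_i=(1-e_i)U\qquad(i=1,\ldots,k)
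\end{equation}
has aggregate state $U$. Because $G$ is strictly increasing, expert $i$'s error in this profile is zero if $e_i=0$, outward if $0<e_i<1$, and inward if $e_i<0$ or $e_i>1$.

\emph{Step 1: One sign for each expert.} Suppose $\gamma_i\ne1$. Her \emph{solo profile} has $e_i=1/\gamma_i$ and all other entries zero. As $U$ varies, it produces an error for her alone at any nonzero state. That error is outward if $\gamma_i>1$ and inward if $\gamma_i<1$.

Suppose $\gamma_i=1$. Choose $j$ with $\gamma_j\ne1$. Take a small $e_j$, negative if $\gamma_j>1$ and positive if $\gamma_j<1$. Put $e_i=1-\gamma_je_j\notin\{0,1\}$, and set the other entries to zero. A solo profile cancels expert $j$'s error. What remains is an error for expert $i$ alone, of a fixed type, at any nonzero state.

Label each expert outward or inward according to the type just obtained. Outward experts have $\gamma_i\ge1$.

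\emph{Step 2: Both signs for one expert.} We find a profile \eqref{eq:profile} in which every expert with $e_i\neq0$ has an error of the type opposite to her label. By \eqref{eq:gamma}, at least one of the following situations occurs. Entries not mentioned are zero.
\begin{itemize}
\item[(A)] The positive $\gamma_i$ of the inward experts have a sum $\Gamma>1$. Give each of these experts $e_i=1/\Gamma$.
\item[(B)] There are at least two outward experts, say $1$ and $2$. Take $e_1>1$ and $e_2=(1-\gamma_1e_1)/\gamma_2<0$.
\item[(C)] There is exactly one outward expert, say $1$, and $\gamma_1<1+\Gamma_-$. Take $1<e_1<(1+\Gamma_-)/\gamma_1$. For each $i$ with $\gamma_i<0$, take $e_i=(\gamma_1e_1-1)/\Gamma_-\in(0,1)$.
\end{itemize}
Indeed, with no outward expert, $\Gamma_+>1$ gives (A). With exactly one, $\gamma_1<\Gamma_+-1$ gives (A), and $\gamma_1<1+\Gamma_-$ gives (C).

Choose $j$ with $e_j\ne0$. Cancel the errors of all other experts by Step~1. Since $e_j\ne1$, varying $U$ places expert $j$ at any nonzero state. She now has errors of both types there, so every site $(j,u)$ with $u\ne0$ is free.

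\emph{Step 3: All sites.} Let $i\ne j$ and $u\ne0$. Put $u_i=u$, give every expert other than $i$ and $j$ the state $\lambda u$, and solve for $u_j$ so that $U=\lambda u$. This gives
\[
u_j=\frac{(1-B+\beta_i+\beta_j)\lambda-\beta_i}{\beta_j}\,u,
\]
which vanishes for at most one $\lambda$. Avoiding that value, choose one $\lambda>1$ and one $\lambda<1$, and cancel expert $j$'s error. This shows that $(i,u)$ is free. For a site $(i,0)$, with any $i$, put $u_l=\pm\operatorname{sign}(\beta_l)$ for all $l\ne i$, using the same choice of $\pm$ throughout. Canceling the other experts' errors shows that this site is free too.

\medskip\noindent\textbf{Case 3: $B=1$.} Now $s_0=1$. By \eqref{eq:polygon}, some weight $\beta_n$ is negative. At least two weights are positive, since a sole positive weight would equal the sum of the other side lengths. A profile has aggregate state $U$ exactly when $\sum_l\beta_l(U-u_l)=0$.

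Fix a state $a$, and let $S=\{(l,a):\beta_l>0\}$. Choose distinct experts $i$ and $j$ with positive weights. We add three profiles and let $v\to\infty$. In each profile, every expert not mentioned has state $U$ and hence no error.
\begin{enumerate}
\item Take $u_i=a$, $u_j=v$, and $U=(\beta_ia+\beta_jv)/(\beta_i+\beta_j)$, with mass one. The error at $(i,a)$ tends to $1-G(a)$. The error at $(j,v)$ is $-\varepsilon_v$, where $0<\varepsilon_v\to0$.
\item Put $\kappa=\beta_j/|\beta_n|$. Take $u_j=v$, $U=v+h$, and $u_n=v'=U-\kappa h$, with $h>0$. Both errors are positive. Since $G'(v)>0$, the ratio of expert $n$'s error to expert $j$'s tends to $\kappa$ as $h\to0$. Choose $h$ so that the ratio is at most $\kappa+1$ and $|v'-v|\le1$. Choose the mass to cancel the error at $(j,v)$. This leaves a positive error of at most $(\kappa+1)\varepsilon_v$ at $(n,v')$.
\item Let $B_+$ be the sum of the positive weights, so that $B_++\beta_n\ge1$. Take $u_n=v'$, take $u_l=a$ whenever $\beta_l>0$, and put $U=(B_+a+\beta_nv')/(B_++\beta_n)$. Then $U\to-\infty$, and the error per unit mass at $(n,v')$ tends to $-1$. A mass of $O(\varepsilon_v)$ cancels the error there and adds errors of $O(\varepsilon_v)$ on $S$.
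\end{enumerate}
The total error is supported on $S$ and tends to $(1-G(a))\delta_{(i,a)}$. The mirror construction, with $v\to-\infty$ and $h<0$, gives $-G(a)\delta_{(i,a)}$ in the limit. Hence the design errors supported on $S$ form a dense convex cone in $\R^S$. A dense convex subset of a finite-dimensional space is the whole space, so all sites in $S$ are free.

Since $a$ was arbitrary, all sites of experts with positive weights are free. For an expert with a negative weight, at any state, choose $U$ on either side of that state. Let one expert with a positive weight take the state that makes $U$ the aggregate state, with the rest at $U$, and cancel that expert's error. Thus every site is free.\qed

\subsection*{Proof of Proposition~\ref{prop:choice}.}

The hypotheses place us in Case~2 above, with $\gamma_i\ne1$ for all $i$. Put $\rho_i=1-1/\gamma_i$. Expert $i$'s solo profile at state $u$ has aggregate state $u/\rho_i$.

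(i) The shifted link $G$ also has light tails. Give mass one to the profile in Step~2. For each $i$ with $e_i\ne0$, add her solo profile at $u_i$ with mass
\[
m_i=\frac{|G(U)-G(u_i)|}{|G(u_i/\rho_i)-G(u_i)|}.
\]
The resulting design has no error. We show that its mean aggregate can be made to tend to one as $t\to\infty$.

In (A), take $U=t$. For each expert involved, $u_i\to\infty$ and $\rho_i<0$, so $m_i\to0$. The profile of mass one dominates, and its aggregate tends to one.

In (B), take $U=t$ and $e_1=1+1/t$. Then $u_1=-1$, so $m_1$ is bounded. Also $u_2\ge\lambda t$ with $\lambda=1+(\gamma_1-1)/\gamma_2>1$, and $0<\rho_2<1$. Hence
\[
m_2\ge\frac{1-G(t)}{1-G(u_2)}-1\to\infty .
\]
Expert 2's solo profile dominates, and its aggregate tends to one.

In (C), take $U=-t$. Then $u_1\to\infty$ and $0<\rho_1<1$, so $m_1\to\infty$. For the other experts involved, $-t<u_i\to-\infty$ and $\rho_i>1$. Thus $m_i\le G(u_i)/(G(u_i/\rho_i)-G(u_i))\to0$. Expert 1's solo profile dominates, and its aggregate tends to one.

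The mirror designs have mean aggregates tending to zero. By Lemma~\ref{lem:smooth}(iii), the interval of base rates is all of $(0,1)$.

(ii) We first bound costs near state zero. The designs in Steps~1--3 for a state $u\neq0$ use a fixed finite list of profiles, each multiplied by $u$. Their masses are set by finitely many cancellations. Each nonzero error has the form $G(au)-G(bu)\sim G'(0)(a-b)u$ with constants $a\ne b$. Hence $c(i,u)=O(1/|u|)$ as $u\to0$.

Now let $|u|\le2r$, with $r$ small. Put $u_i=u$ and $u_l=\pm\Lambda r\operatorname{sign}(\beta_l)$ for $l\ne i$. For a large enough constant $\Lambda$, the difference $U-u$ has the chosen sign and absolute value at least $r$. Expert $i$'s error is then at least a constant multiple of $r$ in absolute value. The other errors are $O(r)$, and by the bound just proved they can be canceled with $O(1)$ mass. So there is a constant $C$ such that $c(i,u)<C/r$ for all $|u|\le2r$ and all small $r$. In Lemma~\ref{lem:smooth}, we may therefore take $w=C/r$ on the sites with $|u|\le r$.

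Put $\Xi=\sum_i\beta_i\xi_i$, so that $E[\Xi\mid\xi_i]=\xi_i$. Fix $R>0$, and let $A$ be the event $\max_i|\xi_i|\le R$. Let $m$ be the law of the states $t\xi$ restricted to $A$, without renormalizing. Uniformly on $A$,
\[
G(t\Xi)-G(t\xi_i)=tG'(0)(\Xi-\xi_i)+o(t).
\]
The total variation of $\Err m$ is thus at most $tG'(0)\varepsilon_R+o(t)$, where $\varepsilon_R=\sum_iE[|\Xi-\xi_i|1_{A^c}]$. Take $r=Rt$. By Lemma~\ref{lem:smooth}(ii), this error can be canceled by a density of mass at most $3CG'(0)\varepsilon_R/R+o(1)$. Add $t$ times the law of a fixed model, and normalize. The result is a model whose distance from the law of $t\xi$ is
\[
O\big(P(A^c)+\varepsilon_R/R\big)+o(1)\qquad\text{as }t\to0,
\]
with a constant that does not depend on $R$. Letting $R\to\infty$ slowly as $t\to0$ gives the result.\qed

\subsection*{Lemma 4 and its Proof.}

\begin{lemma}[Extremizing Near the Ends]\label{lem:ends}
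Let $\varphi(\bp)=K(\sum_i\omega_ig(p_i))$, where $g$ and $K$ are as in \eqref{eq:gam} and the $\omega_i$ are positive with sum one. Suppose $g$ satisfies the tail condition and $\varphi$ has a model. Then $K(g(p))>p$ for some $p$ arbitrarily near one, and $K(g(p))<p$ for some $p$ arbitrarily near zero.
\end{lemma}

\noindent\emph{Proof.} Suppose $K(g(p))\le p$ for all $p\ge s$. Increase $s<1$, if necessary, so that $1/(1-g^{-1})$ is convex to the right of $g(s)$. Define
\[
h(p)=\frac{(p-s)_+}{1-p}=\Big(\frac{1-s}{1-p}-1\Big)_+ .
\]
The function $h\circ g^{-1}$ is zero up to $g(s)$ and increasing and convex afterward, so it is convex on the range of $g$. Put $m=g^{-1}(\sum_i\omega_ig(p_i))$. Then $\varphi=K(g(m))\le\max(m,s)$, and therefore
\[
h(\varphi)\le h(m)\le\sum_i\omega_ih(p_i).
\]
The last inequality is strict on the nonempty open set where $m<s<p_1$, which has positive probability. Multiply by $1-\varphi$, take expectations, and use \eqref{eq:balance}:
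\[
E[(\varphi-s)_+]<\sum_i\omega_iE[(1-\varphi)h(p_i)]=\sum_i\omega_iE[(p_i-s)_+].
\]
But \eqref{eq:balance} and Jensen's inequality give $E[(p_i-s)_+]\le E[(\varphi-s)_+]$ for each $i$, a contradiction. For the claim near zero, replace $y$ by $1-y$ and each report by its complement.\qed

\subsection*{Proof of Proposition~\ref{prop:gam}.}

Sufficiency follows from Lemmas~\ref{lem:sym} and~\ref{lem:smooth}. Necessity of (ii) is Lemma~\ref{lem:ends} with equal weights.

Suppose (i) fails. Then on a set of $p$ of positive measure, $\varphi(p;q)\ge p$ for all $q$, or else the reverse inequality holds on such a set. In the first case, strict monotonicity gives $\varphi(\bp)>p_1$ whenever $p_1$ is in the set. In the second case, it gives $\varphi(\bp)<p_1$. The set has positive probability in any model, so either case contradicts \eqref{eq:balance}.\qed

\subsection*{Proof of Corollary~\ref{cor:unit}.}

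Let $B=\sum_{i=1}^k\beta_i$. If $B>1$, then $s_0=|2-B|<B$ and $2\beta_i<2\le B+s_0$, so \eqref{eq:polygon} holds. Apply Proposition~\ref{prop:main} with the anchor $p_0=F(c/(1-B))$.

If $B\le1$, write the aggregator as in Lemma~\ref{lem:ends}, with $g=F^{-1}$, $\omega_i=\beta_i/B$, and $K(t)=F(c+Bt)$. When $B<1$ or $c\le0$, we have $K(g(p))\le p$ for all $p$ near one. When $B=1$ and $c>0$, we have $K(g(p))>p$ for all $p$. In both cases, Lemma~\ref{lem:ends} rules out a model.\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Baron, J., B. A. Mellers, P. E. Tetlock, E. Stone, L. H. Ungar. 2014. Two reasons to make aggregated probability forecasts more extreme. \emph{Decision Analysis} 11(2) 133--145.
\item Dawid, A. P., M. H. DeGroot, J. Mortera. 1995. Coherent combination of experts' opinions. \emph{Test} 4(2) 263--313.
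\item French, S. 1981. Consensus of opinion. \emph{European Journal of Operational Research} 7 332--340.
\item Gneiting, T., R. Ranjan. 2013. Combining predictive distributions. \emph{Electronic Journal of Statistics} 7 1747--1782.
\item Kahn, J. M. 2004. A generative Bayesian model for aggregating experts' probabilities. \emph{Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence}. arXiv:1207.4144.
\item Lichtendahl, K. C., Jr., Y. Grushka-Cockayne, V. R. R. Jose, R. L. Winkler. 2017. Bayesian ensembles of binary-event forecasts: When is it appropriate to extremize or anti-extremize? arXiv:1705.02391.
\item Lichtendahl, K. C., Jr., Y. Grushka-Cockayne, V. R. R. Jose, R. L. Winkler. 2022. Extremizing and antiextremizing in Bayesian ensembles of binary-event forecasts. \emph{Operations Research}. doi:10.1287/opre.2021.2176.
\item Lindley, D. V. 1982. The improvement of probability judgements. \emph{Journal of the Royal Statistical Society, Series A} 145(1) 117--126.
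\item Ranjan, R., T. Gneiting. 2010. Combining probability forecasts. \emph{Journal of the Royal Statistical Society, Series B} 72(1) 71--91.
\item Satop\"a\"a, V. A. 2017. Combining information from multiple forecasters: Inefficiency of central tendency. arXiv:1706.06006.
\item Satop\"a\"a, V. A., J. Baron, D. P. Foster, B. A. Mellers, P. E. Tetlock, L. H. Ungar. 2014. Combining multiple probability predictions using a simple logit model. \emph{International Journal of Forecasting} 30(2) 344--356.
\item Satop\"a\"a, V. A., R. Pemantle, L. H. Ungar. 2016. Modeling probability forecasts via information diversity. \emph{Journal of the American Statistical Association} 111(516) 1623--1633.
\end{list}}

\end{document}
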